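# How Much Can More Versions Buy? Nonclassical Measurement Error with Common Error Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Araujo and Possebom (2025) bound the effect of a latent regressor using two proxies with positively correlated errors, a restriction motivated by error sources that persist across versions of a dataset. We let the errors be nondecreasing functions of independent sources and ask how far their bounds improve when only the first two data moments are used. With at most four proxies, nothing is gained over applying their restriction to each pair. With five, the identified set can be any closed interval of positive values up to their upper bound, even a point. Agreement between versions limits the gain. Suppose that one of $K$ proxies has unit variance, that differences between proxies have variance at most $2\delta$, and that $\delta\log K\to\tau$ as $K\to\infty$. If $0<\tau<1$, the largest factor by which the lower bound can rise converges to $1/(1-\tau)$. If $\tau>1$, every such interval is again possible.

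## 1 Introduction

Many variables used in Economics are model outputs that are revised from time to time. Examples include the FAO-GAEZ measures of crop productivity and the Maddison estimates of historical income. Araujo and Possebom (2025), henceforth AP, treat two versions as proxies for one latent regressor and bound its standardized linear effect. They assume exogeneity, a known sign, and a nonnegative covariance between the two measurement errors. Under these assumptions, their interval cannot be shortened using the first two data moments. It is wide in all three of their applications, mainly because its upper end is the standard deviation of the outcome, whatever the proxies may be.

Their analysis leaves two resources unused. A dataset may have more than two versions. Moreover, their argument for a positive covariance is that the *sources* of error persist from one version to the next, and this suggests a restriction on all versions jointly. We use both resources. We keep AP's other assumptions and require the $K$ errors to be nondecreasing functions of a common list of independent sources. Our benchmark is the interval obtained by imposing AP's covariance restriction on every pair of proxies.

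We start by showing that the fifth proxy is the first one that can make a difference. With $K\le4$, the two identified sets always coincide. With $K=5$, any closed interval of positive values up to AP's upper bound is the identified set for some data, while the benchmark lower bound is arbitrarily close to zero. In particular, the proxies can be informative about the *upper* bound, and they can point-identify the effect.

We then ask how much can be gained when successive versions resemble each other. Suppose that one proxy has unit variance and that the difference between any two has variance at most $2\delta$. For each $K$ and sufficiently small $\delta$, we give an explicit interval that the identified set must contain. We also show that this limit is asymptotically exact. As $K\to\infty$ with $\delta\log K\to\tau\in(0,1)$, the largest factor by which the benchmark lower bound can be raised converges to
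$$\frac1{1-\tau},$$
and the upper bound does not move unless the proxies predict the outcome well. If $\tau>1$, any interval is possible again. Hence, as $\delta$ shrinks, a fixed percentage gain requires a number of versions that is exponential in $1/\delta$.

All results concern population moments and use AP's standard of exhausting the information in the first two of them. We do not study inference or higher moments. Our examples are constructed, and we do not claim that an existing dataset behaves like them.

**Related Literature.** This article is connected to two literatures. The first studies regressions with several proxies. Lubotsky and Wittenberg (2006) allow correlated errors that are uncorrelated with the regressor. Black, Berger and Scott (2000) obtain bounds when errors are negatively correlated with it. Ogut and Yin (2026) use four or more nonlinear measurements with mutually uncorrelated errors and a curvature bound. Schennach (2014) gives a general numerical method for latent-variable moment models. We follow AP in leaving the relation between the errors and the regressor unrestricted. Extending their formula to all pairs of proxies is routine, and we use it only for comparison.

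The second literature studies completely positive matrices (Berman and Shaked-Monderer, 2003), and we borrow several tools from it and from related work.

- The distinction between four and five dimensions is due to Maxfield and Minc (1962) and to Horn, whose matrix appears in Hall and Newman (1963). Genest and Ouimet (2022) discuss it for Gaussian covariances.
- Our Lemma A.1 reads the proof of Harris's (1960) inequality as a statement about matrices. Kahn (2022) discusses the underlying class of distributions.
- Lemma C.1 combines a known angle condition (So and Xu, 2013) with the rounding argument of Nemirovski, Roos and Terlaky (1999) and He, Luo, Nie and Zhang (2008).
- Lemma D.1 uses random points on a sphere, as do Alon, Makarychev, Makarychev and Naor (2006) in proving a related logarithmic lower bound.

Our contributions are the identification results: the examples with arbitrary identified intervals, the limit on the gain, and the exact threshold between these two regimes.

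**Paper Organization.** Section 2 explains the restriction on the errors. Section 3 states the model, its identified set and the five-proxy example. Section 4 derives the largest possible improvement. Section 5 discusses practical implications, and Section 6 concludes. All proofs are in the appendices.

## 2 Persistent Sources of Measurement Error

AP's Appendix F traces the error in each FAO-GAEZ version to imperfect inputs, imperfect calibration and a misspecified crop model. If a region's rainfall is overstated by a weather dataset, every version built on that dataset may overstate its productivity.

We formalize this account with a list of independent sources. A source may enter a version strongly, weakly or not at all, and it may interact with other sources. However, it may not raise the error in one version while lowering it in another. True productivity may depend on the sources in any way, so the errors remain nonclassical. Independence and monotonicity are our assumptions, not AP's.

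This structure implies that every pair of errors has a nonnegative covariance, but it implies more. For five errors, with indices taken modulo five, it also requires
$$2\sum_{k}Cov(U_k,U_{k+1})\le\sum_kVar(U_k)+2\sum_kCov(U_k,U_{k+2}).\tag{1}$$
Intuitively, if each error shares a great deal with both of its neighbors around a cycle, then some sources must also reach non-neighbors. Inequality (1) follows from Lemma A.1 and Equation (B.1) below. Restrictions of this kind are responsible for every gain in this paper.

## 3 Econometric Framework and Identification

Covariates are partialled out as in AP, and all variables below are the resulting residuals. The model is
$$Y=\beta X+\epsilon,\qquad Z_k=X+U_k,\quad k=1,\dots,K,\tag{2}$$
where $K\ge2$, all variances are finite, and only $Y$ and $Z=(Z_1,\dots,Z_K)'$ are observed. The *data moments* are
$$\Sigma:=Var(Z),\qquad\sigma:=Cov(Z,Y),\qquad UB:=\sqrt{Var(Y)}.$$
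We write $\mathbf 1$ for a vector of ones, $J:=\mathbf 1\mathbf 1'$, and $e_k$ for the $k$-th coordinate vector.

### 3.1 Assumptions

The first four assumptions restate AP's conditions for $K$ proxies.

**Assumption 1 (Exogeneity).** $Cov(X,\epsilon)=0$ and $Cov(U_k,\epsilon)=0$ for every $k$.

**Assumption 2 (Scale and Sign).** $Var(X)=1$ and $\beta\ge0$.

**Assumption 3 (Regular Data).** $\Sigma$ is positive definite with entries greater than $-1$, and $\sigma$ is nonnegative and nonzero.

Excluding $\sigma=0$ ensures that $\beta>0$. Define
$$\ell:=\sqrt{\sigma'\Sigma^{-1}\sigma}.$$
The ratio $\ell/UB$ is the multiple correlation between $Y$ and the proxies. A triple $(\Sigma,\sigma,UB)$ satisfying Assumption 3 arises from some distribution exactly when $\ell\le UB$.

**Assumption 4 (Positively Correlated Errors).** $Cov(U_j,U_k)\ge0$ for all $j\ne k$.

**Assumption 5 (Common Sources).** There are finitely many independent real random variables $F_1,\dots,F_n$ such that each $U_k=g_k(F_1,\dots,F_n)$, where $g_k$ is nondecreasing in every argument.

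The number of sources, their distributions and the functions $g_k$ are unknown. Assumption 5 implies Assumption 4. Like AP's restriction, it refers to the errors left after partialling out covariates and normalizing $X$. Its content therefore depends on the units in which the proxies are recorded.

### 3.2 Identification

Given a set of assumptions, the *identified set* consists of the values $b$ for which some latent variables satisfy those assumptions and Equation (2) with $\beta=b$, and reproduce the data moments. Define
$$LB:=\max\Big\{\ell,\ \max_{j\ne k}\frac{\sigma_j+\sigma_k}{1+\Sigma_{jk}}\Big\},\qquad\Omega(b):=\Sigma+J-\frac{\sigma\mathbf 1'+\mathbf 1\sigma'}{b}.\tag{3}$$
The matrix $\Omega(b)$ is the error covariance matrix implied by $\beta=b$. For $K=2$, $LB$ equals AP's lower bound. The remaining term in their formula makes $\Omega(b)$ positive semidefinite, which $b\ge\ell$ already guarantees.

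A matrix is *completely positive* if it equals $\Lambda\Lambda'$ for some matrix $\Lambda$ with nonnegative entries. Let $CP$ denote the set of such $K\times K$ matrices.

**Proposition 1.** *Under Assumptions 1–4, the identified set is $[LB,UB]$, which is empty if $LB>UB$. Under Assumptions 1–3 and 5, it is*
$$\mathcal B:=\{b\in[\ell,UB]:\ \Omega(b)\in CP\}.$$
*The set $\mathcal B$ is a closed, possibly empty, subinterval of $[LB,UB]$. If $K\le4$, then $\mathcal B=[LB,UB]$.*

**Proof.** See Appendix A. ∎

Consequently, AP lose nothing by reducing their account of the errors to a covariance restriction, and they would lose nothing with all four FAO-GAEZ versions that they describe. The next result shows that the loss can be complete with one more version.

**Proposition 2.** *Let $K=5$. For any $0<a_1\le a_2\le s$ and any $\eta>0$, there are data moments satisfying Assumption 3 such that*
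$$UB=s,\qquad LB<\eta,\qquad\mathcal B=[a_1,a_2].$$

**Proof.** See Appendix B. ∎

In these examples, any four of the proxies leave every value in $[\eta,s]$ possible. The five together reduce the set to $[a_1,a_2]$, which may be a single point.

**Remark 1.** Point identification requires special data moments, but an informative upper bound does not. When $a_1<a_2<s$, our construction places $\Omega(b)$ in the interior of $CP$ for some $b\in(a_1,a_2)$, and it places $\Omega(UB)$ outside $CP$. Both properties survive small changes in the moments.

**Remark 2.** The proof of Proposition 1 attains every point of $\mathcal B$ with jointly normal variables and errors that are linear in the sources. Therefore, adding normality, linearity or full independence of $\epsilon$ to Assumption 5 changes none of our results.

**Remark 3.** One might instead assume that the errors are associated, meaning that all nondecreasing functions of them have nonnegative covariance. This yields $[LB,UB]$ for every $K$, because normal vectors with nonnegative covariances are associated (Pitt, 1982).

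## 4 The Largest Possible Improvement

Versions of one dataset are usually close to each other. For $\delta\in(0,1)$, let $\mathcal D(K,\delta)$ be the set of data moments that satisfy Assumption 3 and
$$Var(Z_1)=1,\qquad Var(Z_j-Z_k)\le2\delta\quad\text{for all }j,k.\tag{4}$$
The first condition records the proxies in standard deviations of one version. If every proxy has unit variance, the second says that their correlations are at least $1-\delta$. Define
$$m_K:=\min\{K,\ 1+2\log(34K)\},\qquad\theta:=\frac{\delta\,m_K}{2(1-\sqrt\delta)}.$$

**Proposition 3.** *Suppose that the data moments belong to $\mathcal D(K,\delta)$ and that $\theta<1$. Then $\mathcal B$ contains every $b$ such that*
$$\frac{\ell}{1-\theta}\le b\le UB.$$
*In particular, $\min\mathcal B\le LB/(1-\theta)$ whenever $\mathcal B$ is nonempty, and $\max\mathcal B=UB$ whenever $\ell/UB\le1-\theta$.*

**Proof.** See Appendix C. ∎

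Intuitively, a large $b$ requires $X$ to be far from all the proxies. Since the proxies are close to each other, their errors then point in nearly the same direction, and errors that are sufficiently aligned can always be generated by common sources.

To see whether this limit can be reached, define the largest gain in the lower bound by
$$\Gamma(K,\delta):=\sup\Big\{\frac{\min\mathcal B}{LB}:\ \text{data moments in }\mathcal D(K,\delta)\text{ with }\mathcal B\ne\emptyset\Big\}.$$

**Proposition 4.** *Let $K\to\infty$ and $\delta_K\log K\to\tau\in(0,\infty)$.*

*(a) If $\tau<1$, then $\Gamma(K,\delta_K)\to1/(1-\tau)$.*

*(b) If $\tau>1$, then the following holds for all sufficiently large $K$. For any $0<a_1\le a_2\le s$ and any $\eta>0$, there are data moments in $\mathcal D(K,\delta_K)$ with $UB=s$, $LB<\eta$ and $\mathcal B=[a_1,a_2]$.*

**Proof.** See Appendix D. ∎

Proposition 4 has two consequences. First, the constant in Proposition 3 is asymptotically exact, since $\theta\to\tau$. Second, the behavior changes abruptly at $\delta\log K=1$. Below this threshold the gain is bounded, and above it the identified set can be any interval allowed by Proposition 2. At $\tau=1$, part (a) and monotonicity in $\delta$ give $\Gamma\to\infty$, but we do not determine whether the conclusion of part (b) holds.

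## 5 Recommendations to the Practitioner

A researcher who accepts Assumptions 1–3 and 5 may proceed in three steps.

1. With at most four proxies, use $[LB,UB]$.

2. With more proxies, check whether (4) holds and compute $\theta$. If $\theta$ is small, Proposition 3 shows that further work can change little. For example, take $K=5$ and $\delta=0.05$. Then the lower bound rises by less than 20%, and the upper bound can move only if the multiple correlation exceeds $0.83$. For comparison, AP's raw soybean statistics correspond to $\delta\approx0.05$ before covariates are removed, and their two-version estimates imply multiple correlations of at most about $0.25$.

3. If $\theta$ is large, additional inequalities may bind. Take any five proxies in any order, let $H$ be Horn's matrix from Appendix B, and set $H_x:=\mathrm{diag}(x)\,H\,\mathrm{diag}(x)$ for weights $x\ge0$. Using the moments of those five proxies, every $b\in\mathcal B$ satisfies
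$$b\cdot\mathrm{tr}\big(H_x(\Sigma+J)\big)\ge2\cdot\mathbf 1'H_x\sigma.$$
This is a lower bound when the trace is positive and an upper bound when it is negative.

## 6 Conclusion

We asked how far AP's second-moment bounds can be tightened when the errors are nondecreasing functions of independent sources. Relative to the pairwise benchmark, nothing is gained with four proxies, while five can deliver point identification. For proxies that agree as in (4), the largest gain is governed by $\delta\log K$, with a threshold at one. Thus, when a few versions differ only slightly and predict the outcome weakly, persistent error sources cannot remove the uncertainty in that benchmark.

## References

Alon, N., K. Makarychev, Y. Makarychev and A. Naor (2006). Quadratic forms on graphs. *Inventiones Mathematicae* 163.

Araujo, R. and V. Possebom (2025). Potato potahto in the FAO-GAEZ productivity measures? Nonclassical measurement error with multiple proxies. arXiv:2502.12141.

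Berman, A. and N. Shaked-Monderer (2003). *Completely Positive Matrices*. World Scientific.

Black, D., M. Berger and F. Scott (2000). Bounding parameter estimates with nonclassical measurement error. *Journal of the American Statistical Association* 95.

Genest, C. and F. Ouimet (2022). A combinatorial proof of the Gaussian product inequality beyond the MTP$_2$ case. arXiv:2112.12283.

Hall, M. and M. Newman (1963). Copositive and completely positive quadratic forms. *Proceedings of the Cambridge Philosophical Society* 59.

Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

He, S., Z.-Q. Luo, J. Nie and S. Zhang (2008). Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM Journal on Optimization* 19. arXiv:math/0701070.

Kahn, J. (2022). A note on positive association. arXiv:2210.08653.

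Lubotsky, D. and M. Wittenberg (2006). Interpretation of regressions with multiple proxies. *Review of Economics and Statistics* 88.

Maxfield, J. and H. Minc (1962). On the matrix equation $X'X=A$. *Proceedings of the Edinburgh Mathematical Society* 13.

Nemirovski, A., C. Roos and T. Terlaky (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* 86.

Ogut, B. and M. Yin (2026). Partial identification with multiple nonlinear measurements of a latent regressor. arXiv:2607.12219.

Pitt, L. (1982). Positively correlated normal variables are associated. *Annals of Probability* 10.

Schennach, S. (2014). Entropic latent variable integration via simulation. *Econometrica* 82.

So, W. and C. Xu (2013). When does cp-rank equal rank? arXiv:1308.3193.

---

# Appendix

We use the following standard facts (Berman and Shaked-Monderer, 2003). The set $CP$ is a closed convex cone with nonempty interior in the space of symmetric matrices. It is generated by the matrices $xx'$ with $x\ge0$, and it is preserved by $A\mapsto DAD$ for nonnegative diagonal $D$. For $K\le4$, every positive semidefinite matrix with nonnegative entries belongs to $CP$ (Maxfield and Minc, 1962).

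We write $\langle H,A\rangle:=\mathrm{tr}(HA)$ for symmetric matrices and $\circ$ for the entrywise product. A symmetric matrix $H$ is *copositive* if $\langle H,A\rangle\ge0$ for all $A\in CP$.

## A Proof of Proposition 1

**Lemma A.1.** *Under Assumption 5, $Var(U)\in CP$.*

**Proof.** Let $M_i:=E[U\mid F_1,\dots,F_i]$. By orthogonality of martingale differences,
$$Var(U)=\sum_{i=1}^nE\big[Var(M_i\mid F_1,\dots,F_{i-1})\big].$$
Fix $F_1,\dots,F_{i-1}$. By independence, $M_i=\varphi(F_i)$, where every coordinate of $\varphi$ is nondecreasing. Let $\tilde F_i$ be an independent copy of $F_i$, and put $\Delta:=\varphi(F_i)-\varphi(\tilde F_i)$. The conditional variance of $M_i$ is
$$\tfrac12E[\Delta\Delta']=E\big[\Delta\Delta'\,1\{F_i>\tilde F_i\}\big].$$
We have $\Delta\ge0$ on the event $F_i>\tilde F_i$. Since $CP$ is a closed convex cone, it contains this expectation, and hence it contains $Var(U)$. ∎

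**Part 1: Necessity.** Assumptions 1 and 2 give $Var(Y)=\beta^2+Var(\epsilon)$ and $\sigma=\beta\,Cov(Z,X)$. Hence $0<\beta\le UB$, and the covariance matrix of $(X,Z)$ is
$$\begin{pmatrix}1&\sigma'/b\\ \sigma/b&\Sigma\end{pmatrix}\tag{A.1}$$
with $b=\beta$. This matrix is positive semidefinite exactly when $b\ge\ell$. Since $U=Z-X\mathbf 1$, we also have $Var(U)=\Omega(\beta)$.

The entry $\Omega(b)_{jk}$ is nonnegative exactly when $b\ge(\sigma_j+\sigma_k)/(1+\Sigma_{jk})$. Thus Assumption 4 implies $\beta\ge LB$. By Lemma A.1, Assumption 5 implies $\beta\in\mathcal B$.

**Part 2: Sufficiency.** Fix $b\in[\ell,UB]$. Let $(X,Z)$ be centered normal with covariance (A.1), and let $\epsilon\sim N(0,UB^2-b^2)$ be independent of it. Set $Y:=bX+\epsilon$ and $U:=Z-X\mathbf 1$. These variables satisfy Assumptions 1 and 2 and reproduce the data moments. If $b\ge LB$, they satisfy Assumption 4.

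Suppose that $\Omega(b)=\Lambda\Lambda'$ with $\Lambda\ge0$. Let $\Lambda^+$ be the pseudoinverse of $\Lambda$, let $\xi$ be an independent standard normal vector, and set
$$F:=\Lambda^+U+(I-\Lambda^+\Lambda)\xi.$$
Then $F$ is standard normal and $U=\Lambda F$ almost surely, so Assumption 5 holds.

**Part 3: Shape of $\mathcal B$.** The matrix $\Omega(b)$ is affine in $1/b$, and $CP$ is closed and convex. Hence $\mathcal B$ is a closed interval or is empty. It lies in $[LB,UB]$ because members of $CP$ have nonnegative entries. For $b\in[LB,UB]$, the matrix $\Omega(b)$ is a covariance matrix with nonnegative entries, so it belongs to $CP$ when $K\le4$. ∎

## B Proof of Proposition 2

We first give a general construction, which Appendix D also uses. We then supply its ingredients for $K=5$.

### B.1 From a Tangent Line to Any Interval

**Lemma B.1.** *If $H$ is copositive, $A\in CP$ and $\langle H,A\rangle=0$, then the diagonal of $HA$ is zero.*

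**Proof.** The function $x\mapsto\langle H,\mathrm{diag}(x)A\,\mathrm{diag}(x)\rangle$ is nonnegative for $x>0$ and vanishes at $x=\mathbf 1$. Its gradient there, which is twice the diagonal of $HA$, must be zero. ∎

**Lemma B.2.** *Let $A\in CP$ be positive definite with positive entries, and let $H$ be copositive with $\langle H,A\rangle=0$. Let $u$ and $v$ be vectors with positive entries, and let $c$ be a number, such that*
$$u'Hv=0,\qquad u\circ Hv+v\circ Hu\ne0,\qquad c>u'A^{-1}u.$$
*Put $D:=\mathrm{diag}(u)$ and $\Sigma^0:=cD^{-1}AD^{-1}-J$. For any $0<a_1\le a_2\le s$, there is a sequence of data moments satisfying Assumption 3 with*
$$UB=s,\qquad\mathcal B=[a_1,a_2],\qquad\Sigma_{11}=\Sigma^0_{11},\qquad\Sigma\to\Sigma^0,\qquad LB\to0.$$

**Proof.** *Step 1: A line that touches $CP$ once.* For real $y$, let $A_y:=A+y(uv'+vu')$. Then $\langle H,A_y\rangle=0$. By Lemma B.1 applied to $A$, the diagonal of $HA_y$ equals $y(u\circ Hv+v\circ Hu)$. A second application shows that $A_y\notin CP$ when $y\ne0$.

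Define $\Omega^0:=\Sigma^0+J$, $w:=D^{-1}v$ and $N:=w\mathbf 1'+\mathbf 1w'$. Since $\Omega^0+yN=cD^{-1}A_{y/c}D^{-1}$, we obtain
$$\Omega^0+yN\in CP\iff y=0.$$

*Step 2: The case $a_1=a_2$.* For $\rho>0$, set $\sigma:=\rho w$ and $\Sigma:=\Sigma^0+(\rho/a_1)N$. Then
$$\Omega(b)=\Omega^0+\rho(1/a_1-1/b)N,$$
which belongs to $CP$ exactly when $b=a_1$.

*Step 3: The case $a_1<a_2$.* Fix $\Psi$ in the interior of $CP$. For $\rho>0$, the matrix $\Omega^0+\rho\Psi$ is also in the interior. Hence
$$\{y:\ \Omega^0+\rho\Psi+yN\in CP\}$$
is a closed interval with zero in its interior. By Step 1 and closedness of $CP$, it excludes any given $y\ne0$ once $\rho$ is small. It therefore equals $[y_-,y_+]$ with $y_\pm\to0$ as $\rho\to0$. Set
$$\zeta:=\frac{y_+-y_-}{1/a_1-1/a_2},\qquad\sigma:=\zeta w,\qquad\Sigma:=\Sigma^0+\rho\Psi+(y_-+\zeta/a_1)N.$$
Then
$$\Omega(b)=\Omega^0+\rho\Psi+\big(y_-+\zeta(1/a_1-1/b)\big)N,$$
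which belongs to $CP$ exactly when $b\in[a_1,a_2]$.

*Step 4: Admissibility.* In both cases, $(\Sigma,\sigma)\to(\Sigma^0,0)$ as $\rho\to0$. Multiply $\Sigma+J$ and $\sigma$ by the factor $\Omega^0_{11}/(\Sigma_{11}+1)$, which tends to one. This enforces $\Sigma_{11}=\Sigma^0_{11}$ and only rescales $\Omega(b)$.

The matrix $\Sigma^0=D^{-1}(cA-uu')D^{-1}$ is positive definite because $c>u'A^{-1}u$. Its entries exceed $-1$ because those of $A$ are positive. Hence Assumption 3 holds for small $\rho$, and $LB\to0$. In particular, $\ell<a_1$ eventually, so setting $UB:=s$ gives $\mathcal B=[a_1,a_2]$. ∎

### B.2 The Example with Five Proxies

Write $\mathrm{circ}(\cdot)$ for the circulant matrix with a given first row. Horn's matrix is $H:=\mathrm{circ}(1,-1,1,1,-1)$. It satisfies
$$x'Hx=(x_1-x_2+x_3+x_4-x_5)^2+4x_2x_4+4x_3(x_5-x_4).\tag{B.1}$$
After a cyclic shift of the coordinates, which leaves $x'Hx$ unchanged, we may assume that $x_5\ge x_4$. Thus $x'Hx\ge0$ for $x\ge0$, and $H$ is copositive.

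Let $\Lambda:=\mathrm{circ}(2,1,0,0,1)$, whose eigenvalues $2+2\cos(2\pi j/5)$ are positive. Then
$$A:=\Lambda\Lambda'=\mathrm{circ}(6,4,1,1,4)$$
is completely positive and positive definite, and $\langle H,A\rangle=5(6-4+1+1-4)=0$.

Take $u:=(1,2,1,1,2)'$ and $v:=(8,1,1,1,1)'$. We have
$$Hu=(-1,3,1,1,3)',\qquad Hv=(8,-6,8,8,-6)'.$$
Consequently, $u'Hv=0$ and $u\circ Hv+v\circ Hu=(0,-9,9,9,-9)'\ne0$. Lemma B.2 applies with any $c>u'A^{-1}u$ and proves the proposition. ∎

## C Proof of Proposition 3

**Lemma C.1.** *Let $w_1,\dots,w_K$ span a Euclidean space of dimension $d$, and let $M^2:=\min\{d,2\log(34K)\}$. If $p_k\ge M\|w_k\|$ for all $k$, then the matrix with entries $p_jp_k+w_j'w_k$ belongs to $CP$.*

**Proof.** The case $d=0$ is immediate. Otherwise, consider the compact symmetric set
$$P:=\{g\in\mathbb R^d:\ |g'w_k|\le M\|w_k\|\text{ for all }k\}.$$
We claim that $I_d$ is a convex combination of matrices $gg'$ with $g\in P$.

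If $M^2=d$, use the points $\sqrt d\,e_i$ with equal weights. Now suppose that $M^2=2\log(34K)$ and that the claim fails. By separation, there is a symmetric matrix $Q$ such that $g'Qg<\mathrm{tr}\,Q$ for every $g\in P$. Let $G\sim N(0,I_d)$. Lemma 3.1 in the arXiv version of He et al. (2008) states that any nonzero real linear combination of the variables $G_i^2-1$ is nonnegative with probability greater than $3/100$. After diagonalizing $Q$, we find
$$\frac3{100}<\mathbb P(G'QG\ge\mathrm{tr}\,Q)\le\mathbb P(G\notin P)\le Ke^{-M^2/2}=\frac1{34},$$
which is a contradiction.

By the claim and the symmetry of $P$, there is a finitely supported random vector $g\in P$ with $E[g]=0$ and $E[gg']=I_d$. The variables $f_k:=p_k+g'w_k$ are nonnegative and satisfy $E[f_jf_k]=p_jp_k+w_j'w_k$. Hence this matrix is in $CP$. ∎

Fix $b$ with $\ell/(1-\theta)\le b\le UB$, and construct $X$, $Z$ and $U$ as in Part 2 of Appendix A. We view these variables as Euclidean vectors, with covariance as the inner product. We must show that the Gram matrix $\Omega(b)$ of $U_1,\dots,U_K$ belongs to $CP$.

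**Part 1: The errors lie in a small ball far from the origin.** The set $\{Z_1,\dots,Z_K\}$ has diameter at most $\sqrt{2\delta}$. By Jung's theorem, the smallest ball containing it has radius at most $\sqrt\delta$, and its center $\bar Z=\pi'Z$ is a convex combination of the proxies. In particular, $\|\bar Z\|\ge1-\sqrt\delta$.

Let $\bar U:=\bar Z-X=\pi'U$, so that $\|U_k-\bar U\|^2\le\delta$. By the Cauchy–Schwarz inequality,
$$Cov(X,\bar Z)=\pi'\sigma/b\le\|\bar Z\|\,\ell/b.$$
Consequently,
$$\|\bar U\|^2\ge1+\|\bar Z\|^2-2\|\bar Z\|\frac\ell b\ge2\|\bar Z\|\Big(1-\frac\ell b\Big)\ge2(1-\sqrt\delta)\,\theta=\delta m_K.$$

**Part 2: Complete positivity.** Write $U_k=p_k\bar U/\|\bar U\|+w_k$, with $w_k$ orthogonal to $\bar U$. Since $\bar U$ is in the span of the errors, the $w_k$ span a space of dimension at most $K-1$. Moreover,
$$\|U_k-\bar U\|^2=(p_k-\|\bar U\|)^2+\|w_k\|^2.$$
The Cauchy–Schwarz inequality in the plane and Part 1 give
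$$p_k-\sqrt{m_K-1}\,\|w_k\|\ge\|\bar U\|-\sqrt{m_K}\,\|U_k-\bar U\|\ge0.$$
Since $m_K-1=\min\{K-1,2\log(34K)\}$, Lemma C.1 yields $\Omega(b)\in CP$.

**Part 3: The endpoints.** If $\ell/(1-\theta)\le UB$, both of these numbers are in $\mathcal B$. Otherwise, every element of $\mathcal B$ is at most $UB<\ell/(1-\theta)$. Since $\ell\le LB$, the remaining statements follow. ∎

## D Proof of Proposition 4

### D.1 Correlation Matrices That Are Far from Complete Positivity

For a correlation matrix $C$, define
$$t(C):=\min\{t\ge0:\ C+tJ\in CP\}.$$
Lemma C.1 gives $t(C)\le2\log(34K)$. Since $J\in CP$, we have $C+tJ\in CP$ for every $t\ge t(C)$.

**Lemma D.1.** *There are positive definite $K\times K$ correlation matrices $C_K$ whose off-diagonal entries tend uniformly to zero and for which $t(C_K)/\log K\to2$.*

**Proof.** Fix $\gamma\in(0,1)$. Let $d:=\lceil\log^3K\rceil$ and $r:=\sqrt{2\gamma\log K}$, and draw independent $G_1,\dots,G_K\sim N(0,I_d)$.

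*Step 1: The directions of the $G_k$ cover the sphere.* For a fixed unit vector $x$, we have $\mathbb P(x'G_k\le-r)=K^{-\gamma+o(1)}$. The probability that this event occurs for no $k$ is at most $\exp(-K^{1-\gamma+o(1)})$. The unit sphere has a $(1/d)$-net with at most $(3d)^d=\exp(K^{o(1)})$ points. By a union bound, with probability tending to one, each point $x$ of the net satisfies $x'G_k\le-r$ for some $k$.

By Bernstein's inequality and another union bound, with probability tending to one,
$$\max_{j,k}\big|G_j'G_k/d-1\{j=k\}\big|=O\big(\sqrt{\log K/d}\big)=o(1).$$
Fix a realization with both properties, and let $w_k:=G_k/\|G_k\|$. The Gram matrix $C^0$ of the $w_k$ has off-diagonal entries that are uniformly $o(1)$. Approximating unit vectors by points of the net gives
$$\min_kx'w_k\le-\kappa\|x\|\quad\text{for all }x\in\mathbb R^d,\qquad\text{where }\kappa=(1-o(1))\,r/\sqrt d.\tag{D.1}$$

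*Step 2: Covering forces $t$ to be large.* Suppose that $t>0$ and $C^0+tJ=\Lambda\Lambda'$ with $\Lambda\ge0$. Let $V$ be the matrix with rows $(\sqrt t,w_k')$, so that $VV'=\Lambda\Lambda'$. By (D.1), the numbers $x'w_k$ take both signs whenever $x\ne0$. Hence $V$ has full column rank.

The columns of $\Lambda$ lie in the range of $V$, so $\Lambda=VR$ for some matrix $R$. Full column rank then gives $RR'=I_{d+1}$. Each column $(x_0,x)$ of $R$ satisfies $\sqrt t\,x_0+x'w_k\ge0$ for all $k$. By (D.1), it follows that $\sqrt t\,x_0\ge\kappa\|x\|$. Squaring and summing over the columns of $R$, we obtain
$$t\ge\kappa^2d=(2\gamma-o(1))\log K.$$

*Step 3: Positive definiteness.* Step 2 shows that $C^0+(\kappa^2d-1)J\notin CP$. Since $CP$ is closed, the same is true with $C^0$ replaced by $C_K:=(1-\rho)C^0+\rho I$ for a small $\rho>0$. Thus $t(C_K)\ge(2\gamma-o(1))\log K$. Letting $\gamma\to1$ sufficiently slowly with $K$, and recalling that $t(C_K)\le2\log(34K)$, proves the lemma. ∎

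In the rest of this appendix, $C:=C_K$, $t:=t(C_K)$, and $K$ is large.

### D.2 Part (a): $\tau<1$

Proposition 3 gives $\limsup\Gamma(K,\delta_K)\le1/(1-\tau)$, since $\theta\to\tau$.

For the reverse inequality, fix $\tau'\in(0,\tau)$ and set
$$\rho:=\frac{2\tau'}{1+t},\qquad\Sigma:=(1-\rho)J+\rho C,\qquad\sigma:=\mathbf 1,\qquad UB:=\frac2{1-\tau'}.$$
Every proxy has unit variance. For $j\ne k$,
$$Var(Z_j-Z_k)=2\rho(1-C_{jk})=\frac{2\tau'+o(1)}{\log K}\le2\delta_K.$$
Since $\Sigma-(1-\rho)J$ is positive definite, $\ell^2\le1/(1-\rho)$. The other terms in $LB$ are at most $2/(2-\delta_K)$. Hence these moments belong to $\mathcal D(K,\delta_K)$, and $LB\le1+o(1)$.

Finally,
$$\Omega(b)=\rho C+(2-\rho-2/b)J.$$
Since $t>0$, this matrix is in $CP$ exactly when $2-\rho-2/b\ge\rho t$, that is, when $b\ge1/(1-\tau')$. Therefore $\min\mathcal B=1/(1-\tau')$, and $\liminf\Gamma(K,\delta_K)\ge1/(1-\tau')$. Letting $\tau'\to\tau$ completes the proof.

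### D.3 Part (b): $\tau>1$

We construct the ingredients of Lemma B.2 so that $\Sigma^0$ satisfies (4) with strict inequalities.

**Step 1: The matrices $A$ and $H$.** Let $A:=C+tJ$. It is positive definite with positive entries, and it lies on the boundary of $CP$ by the definition of $t$. A supporting hyperplane gives a nonzero copositive $H$ with $\langle H,A\rangle=0$. Choose a nonzero column $h=He_k$, and scale $H$ so that $h'Ah=1$.

Lemma B.1 gives $(Ah)_k=0$, so $t\,\mathbf 1'h=-(Ch)_k$. By the Cauchy–Schwarz inequality,
$$|\mathbf 1'h|\le\frac{\sqrt{h'Ch}}t\le\frac1t,\qquad|(Ah)_j|=|(e_j-e_k)'Ah|\le\sqrt{2-2C_{jk}}\le2.$$

**Step 2: The vectors $u$ and $v$.** Put $u^0:=\mathbf 1-(\mathbf 1'h)Ah$. Then $h'u^0=0$ and $|u^0_j-1|\le2/t$ for all $j$. Since $A-tJ$ is positive definite,
$$(u^0)'A^{-1}u^0=\mathbf 1'A^{-1}\mathbf 1-(\mathbf 1'h)^2\le1/t.$$
The pair $(u^0,e_k)$ satisfies
$$(u^0)'He_k=0,\qquad u^0\circ He_k+e_k\circ Hu^0=u^0\circ h\ne0.$$
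To make the second vector strictly positive, let $v:=e_k+\rho\mathbf 1$, and let $u$ be the orthogonal projection of $u^0$ onto the hyperplane perpendicular to $Hv$. As $\rho\to0$, we have $Hv\to h\ne0$, and hence $u\to u^0$. For a small $\rho>0$,
$$u'Hv=0,\qquad u\circ Hv+v\circ Hu\ne0,\qquad\max_j|u_j-1|\le\frac3t,\qquad u'A^{-1}u<\frac3{2t}.$$

**Step 3: The scale $c$.** Set $c:=2u_1^2/(1+t)=(2+o(1))/t$. Then $c>u'A^{-1}u$ and $\Sigma^0_{11}=1$.

Write $\|x\|_A^2:=x'Ax$. Uniformly in $i\ne j$, we have $\|e_i-e_j\|_A^2=2+o(1)$ and $\|e_i/u_i-e_i\|_A=O(t^{-1/2})$. Consequently,
$$(e_i-e_j)'\Sigma^0(e_i-e_j)=c\,\Big\|\frac{e_i}{u_i}-\frac{e_j}{u_j}\Big\|_A^2=\frac{4+o(1)}t=\frac{2+o(1)}{\log K}<2\delta_K,$$
where the last inequality uses $\tau>1$.

**Step 4: Conclusion.** Steps 1–3 hold for all large $K$ and do not involve $a_1$, $a_2$, $s$ or $\eta$. For any such $K$, Lemma B.2 gives data moments with $UB=s$, $\mathcal B=[a_1,a_2]$ and $\Sigma_{11}=1$, for which $LB$ is arbitrarily small and $\Sigma$ is arbitrarily close to $\Sigma^0$. Because the inequality in Step 3 is strict, these moments can be taken in $\mathcal D(K,\delta_K)$ with $LB<\eta$. ∎
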